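# Calculating How Often a Tetrad Difference or Covariance Minor Nearly Vanishes

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

### 1.1. The Problem

A search for latent variables by means of tetrad constraints infers, from a tetrad difference that appears to be zero, that the causal graph forces it to be zero. Spirtes [9] proved that a directed acyclic graph (DAG) does so exactly when it has a choke point. Otherwise the difference vanishes only on a set of coefficients of measure zero. A finite sample, however, cannot distinguish zero from a sufficiently small ε. So we also need to know the measure of the set on which the difference is within ε of zero.

Sullivant, Talaska and Draisma [11] extended Spirtes's theorem to all minors of the covariance matrix, and their criterion, trek separation, remains valid with correlated errors and feedback [3]. Later extensions treat partially non-linear models [10], nested determinants [4] and higher cumulants [7]. All of these concern exact vanishing. Spirtes [10] raised the question of how common near vanishing is, and examined it by simulation.

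The closest quantitative work concerns partial correlations in DAGs. Uhler et al. [12] bounded the measure by a power of ε with an unspecified exponent. Lin et al. [6] identified the exponent as a real log canonical threshold and analysed several families of graphs. Draisma [2] gave a sufficient condition for the zero set to be smooth. For an arbitrary minor in a DAG, the inequality of Carbery and Wright [1] gives an upper bound whose exponent is the reciprocal of the degree.

I determine the exact exponent for every tetrad difference and every other non-principal minor. The graph may have latent variables, correlated errors and cycles. The parameters are drawn from a bounded density that is bounded below near zero and supported on a compact set of non-degenerate models. The main conclusions are these.

1. The exponent is 1/β, where β is a graphical quantity that I call the choke number. A choke point is the case β = ∞.
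2. A finite choke number lies between 1 and 2, whatever the size of the graph. It can be calculated in polynomial time.
3. Tetrad differences in DAGs attain each of the exponents 1/2, 2/3, 3/4, …. Minors of unrestricted size attain every rational exponent in [1/2, 1].

The proofs are in the Appendix.

### 1.2. Linear Models and Graphs

A **mixed graph** G has a set V of n vertices, directed edges u→v, and bidirected edges u↔v, where u ≠ v. Directed cycles are allowed. A DAG is a mixed graph with no directed cycles and no bidirected edges. The associated model is

$$X_v=\sum_{u\to v}\lambda_{uv}X_u+e_v .$$

The errors have covariance matrix Ω = (ω_uv). Their variances are fixed at arbitrary positive values, and for u ≠ v we have ω_uv = 0 unless u↔v. The vector θ of free parameters has one coordinate, λ_uv or ω_uv, for each edge. With Λ = (λ_uv) and N = Id − Λ, the covariance matrix of X is

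$$\Sigma=N^{-\mathsf T}\,\Omega\,N^{-1}.$$

Call a distribution of θ **regular** if it has a bounded density that

- is bounded below by a positive constant on a neighbourhood of 0, and
- vanishes outside a compact set on which Ω is positive definite and every principal minor of N is non-zero.

In a DAG the conditions on Ω and N always hold. For example, the uniform distribution on any cube centred at 0 is then regular.

For m ≥ 1, let G_m be the DAG consisting of the path

$$i\to u_1\to v_1\to u_2\to v_2\to\cdots\to u_m\to v_m\to j$$

and the edges l→u_ν and v_ν→k for 1 ≤ ν ≤ m. None of these graphs forces σ_ijσ_kl − σ_ilσ_jk to vanish, so trek separation treats them all alike. In G_1 the difference contains the square of the coefficient of u_1→v_1. It is therefore within ε of zero with probability at least a constant times √ε. We will see that each G_m has a different exponent.

### 1.3. Trek Systems and the Choke Number

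Let A and B be sets of r ≥ 1 vertices. They may overlap. The tetrad difference above is det Σ_{A,B} for A = {i,k} and B = {j,l}.

A **linkage** from a set S of r vertices to A is a vertex-disjoint union of r directed paths from S to A and any number of directed cycles. A path may be a single vertex. A **trek system** T consists of

- a linkage from some set S_A to A,
- a linkage from some set S_B to B, and
- a bijection φ: S_A → S_B such that, for every s, either φ(s) = s or s↔φ(s).

These are the systems without sided intersection of [11], with cycles admitted as in [3]. For a vertex or directed edge x, let z_T(x) ∈ {0,1,2} be the number of the two linkages that contain x.

A **passage** is an ordered pair (I,J) of subsets of V with I ≠ J. Its **load** in T is

$$\ell_T(I,J)=\sum_{\substack{u\to v\\ u\in I,\ v\in J}}z_T(u\to v)-\sum_{v\in I\cap J}z_T(v)-|I\,\triangle\,J|+2 .$$

For an edge u→v, the load of ({u},{v}) is the number of linkages that use the edge. Larger passages describe subgraphs that act like a single edge. If u→a→v and u→b→v are the only edges at a and b, and there is no edge u→v, then the load of ({u,a,b},{a,b,v}) is the number of linkages that cross this diamond.

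The **choke number** of A and B is

$$\beta=\min_{\mu}\ \max_{(I,J)}\ \sum_T\mu(T)\,\ell_T(I,J),$$

where μ ranges over probability distributions on trek systems and (I,J) over passages. It is the least congestion that can be achieved by mixing trek systems. If there is no trek system, put β = ∞.

**Theorem A:** Let G be a mixed graph on n vertices, let A ≠ B be sets of r vertices with choke number β, and let θ have a regular distribution. If β = ∞, then det Σ_{A,B} vanishes identically. Otherwise there are constants c, C > 0 such that, for 0 < ε < 1/2,

$$c\,\varepsilon^{1/\beta}\ \le\ \Pr\big(|\det\Sigma_{A,B}|\le\varepsilon\big)\ \le\ C\,\varepsilon^{1/\beta}\,(\log 1/\varepsilon)^{2n-r}.$$

(See Lemma 2.2.2 and Theorems 2.3.1 and 2.4.1.)

The distinction between β = ∞ and β < ∞ is the known criterion of [9], [11] and [3]. The two inequalities are the improvement. They also hold for minors of the correlation matrix, since the variances are bounded above and away from zero on the support. The constants depend on the graph, the error variances and the distribution. I do not determine the exact power of the logarithm.

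### 1.4. Calculating the Choke Number

**Theorem B:** Suppose that A and B have a finite choke number β in a mixed graph.

a. β is a rational number in [1,2], and it can be calculated in time polynomial in n.

b. β = 2 iff some passage has load 2 in every trek system.

c. β = 1 if there is a trek system whose two linkages share no vertex outside S_A ∩ S_B.

(See Theorem 2.5.1.)

Part c applies to a tetrad difference in a DAG whenever two vertex-disjoint treks, in the sense of [9], join {i,k} to {j,l}. Intermediate values also occur.

**Theorem C:** In G_m, the sets {i,k} and {j,l} have choke number 1 + 1/m. Every rational number in [1,2] is the choke number of two distinct sets in some DAG. (See Theorems 2.5.2 and 2.5.3.)

### 1.5. Rank Constraints

Now let A and B have any sizes, and let 1 ≤ r ≤ min(|A|,|B|). Let Δ_r be the largest absolute value of an r × r minor of Σ_{A,B}. It measures the departure from the constraint rank Σ_{A,B} < r. Add to G a set of r new vertices, each with parent set A, and another set of r new vertices, each with parent set B. Let β_r be the choke number of the two new sets.

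**Theorem D:** If θ has a regular distribution and 0 < α < 1, then the expectation of $\Delta_r^{-\alpha}$ is finite iff α < 1/β_r, where 1/∞ = 0. (See Theorem 2.6.1.)

For non-principal minors Theorem A leaves no exponent undetermined. For general rank constraints I do not treat α ≥ 1.

## 2. Appendix

The proofs borrow several standard devices. The upper bound integrates over approximate null vectors, in the manner of the Kac–Rice formula. The lower bound uses uncrossing as it is used in network design [13]. The constraints on loads are analogues of subtour elimination constraints. That a linear program can give such an exponent is familiar for monomial ideals [5], although here cancellation between monomials must also be accounted for. The facts used about spanning trees, matchings and flows are in [8].

Through Section 2.5, |A| = |B| = r, A ≠ B, and f = det Σ_{A,B}. The distribution of θ is regular, and θ always lies in its support. The letters c and C denote positive constants that may change from line to line. They depend only on G, A, B, the error variances and the distribution.

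### 2.1. The Split Graph

**Definition 2.1.1:** Let W = V′ ∪ V″ contain two copies, v′ and v″, of each vertex v. The **split graph** H is the bipartite graph on W with an edge u′v″ whenever u→v or u = v. The graph H⁺ is H together with a loop at each v″ and an edge u″v″ for each u↔v.

Linkages from S to A correspond one-to-one to perfect matchings of the subgraph of H induced by

$$Y(A,S)=(V\setminus A)'\cup(V\setminus S)'' .$$

The matching contains u′v″ if the linkage contains u→v, and it contains v′v″ if the linkage misses v. Thus a trek system T gives two matchings, M_A and M_B.

I identify a pair (I,J) with the set U = I′ ∪ J″. Such a set is a passage iff it contains exactly one copy of some vertex. Call it **balanced** if |I| = |J|.

**Definition 2.1.2:** The multigraph Γ_T has vertex set W ∪ {o}, where o is new. It contains the edges of M_A and of M_B, and enough edges from each w ∈ W to o to give w degree 2. For U ⊆ W, let m_T(U) be the number of edges of Γ_T inside U, and cut_T(U) the number leaving U.

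**Lemma 2.1.1:** For every passage U = I′ ∪ J″,

$$\ell_T(U)=m_T(U)-|U|+2=2-\tfrac12\,\mathrm{cut}_T(U)\ \le\ 2-\big||I|-|J|\big| .$$

Consequently a finite choke number lies in [1,2].

*Proof.* The edge v′v″ occurs 2 − z_T(v) times in Γ_T, and |U| = |I△J| + 2|I∩J|. This gives the first equality. Counting degrees gives 2|U| = 2m_T(U) + cut_T(U), and hence the second. Each matching has at most min(|I|,|J|) edges inside U, which gives the inequality. Finally, a passage with one element has load 1. ∴

### 2.2. The Matrix Form of a Minor

Put R = W∖B′, Q = W∖A′ and q = |R| = |Q| = 2n − r. Consider the symmetric matrix

$$K=\begin{pmatrix}0&N\\ N^{\mathsf T}&\Omega\end{pmatrix},$$

indexed by V′ ∪ V″. Its non-zero entries lie on the edges and loops of H⁺.

**Definition 2.2.1:** An **assignment** is a bijection π: R → Q such that each pair wπ(w) is an edge or loop of H⁺.

**Lemma 2.2.1:** Assignments correspond one-to-one to trek systems. The pairs of the assignment that lie in H are the edges of M_A and M_B.

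*Proof.* Given T, send u′ to its partner in M_B for u ∉ B. Send v″ to its partner in M_A for v ∉ S_A, and to φ(v)″ for v ∈ S_A. Conversely, the pairs of an assignment that go from V′ to V″, from V″ to V′, and from V″ to V″ define M_B, M_A and φ respectively. ∴

The second assertion of the next lemma is due to [11] and [3]. I include a proof because the error variances are fixed here.

**Lemma 2.2.2:** |det K_{R,Q}| = (det N)²|f|. This determinant is a non-zero polynomial in θ iff a trek system exists.

*Proof.* The V′ × V′ block of K⁻¹ is −Σ, and |det K| = (det N)². Jacobi's identity for complementary minors gives the equation.

If there is no assignment, every term of det K_{R,Q} is zero. Suppose that there is one, and regard the entries on the edges and loops of H⁺ as independent indeterminates. The assignment decomposes into cycles and paths from R∖Q to Q∖R. Any assignment with the same monomial is obtained by reversing some of the cycles, which preserves the sign. So the monomial does not cancel.

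Hence det K_{R,Q} ≠ 0 for some positive values of these entries. Scale each row and column v″ so that its loop has the prescribed value ω_vv. Then scale each row and column v′ so that the entry on v′v″ is 1. The determinant remains non-zero. ∴

### 2.3. Nearly Vanishing Minors: The Upper Bound

Assume that β < ∞. Let D be a diagonal matrix whose entries are uniform on [1,2], independent of each other and of θ. In this section only, replace N by DN in the definition of K, and write K₀ = K_{R,Q}. By Lemma 2.2.2,

$$c|f|\le|\det K_0|\le C|f|. \tag{1}$$

The entries of K are bounded, and those on the non-loop edges of H⁺ now have a bounded joint density.

A small determinant means that many vectors x satisfy ‖K₀x‖_∞ ≤ 1. I first bound the probability of this for one vector, and then integrate over x.

Fix x ∈ ℝ^Q, and let 𝓔_x be the event ‖K₀x‖_∞ ≤ 1. Define x̃ ∈ ℝ^W by x̃_w = x_w if w ∈ Q and |x_w| ≥ 1, and x̃_w = 1 otherwise. Put

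$$s_w=|\tilde x_w|,\qquad \Pi_R=\prod_{w\in R}s_w,\qquad \Pi_Q=\prod_{w\in Q}s_w,\qquad \tilde K_{uw}=\tilde x_uK_{uw}\tilde x_w .$$

Give each edge or loop uw of H⁺ the **weight** κ(uw) = s_u s_w ≥ 1. Then |K̃_uw| ≤ Cκ(uw). In each coordinate x̃ differs by at most 2 from x extended by zeros. So on 𝓔_x,

$$\Big|\sum_{u\in W}\tilde K_{wu}\Big|\le Cs_w\qquad(w\in R). \tag{2}$$

**Definition 2.3.1:** At level t ≥ 1, an edge or loop is **heavy** if its weight exceeds t. A **cluster** is a connected component U of the graph of heavy edges on W such that U ⊆ R and s_w ≤ t for all w ∈ U. Let h(t) be the number of clusters, and g(t) the number of clusters that meet both V′ and V″. Put

$$a=\int_1^\infty\big(q-h(t)\big)\frac{dt}{t},\qquad \gamma=\int_1^\infty g(t)\,\frac{dt}{t}.$$

Both integrands vanish for large t. I will repeatedly use the identity

$$\log\prod_i\kappa_i=\int_1^\infty\#\{i:\kappa_i>t\}\,\frac{dt}{t}\qquad(\kappa_i\ge1). \tag{3}$$

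No constant below depends on x or t.

**Lemma 2.3.1:** $\Pr(\mathcal E_x)\le C\,\Pi_R\,e^{-a}$.

*Proof.* Delete the loops of H⁺ and merge B′ into a single root. Join each w ∈ R to the root by a new edge of weight s_w. Take a spanning tree of maximum weight in this graph on q + 1 vertices.

At every level, the heavy edges of the tree span each component of the graph of heavy edges, by the greedy characterization of maximum spanning trees. These components are the clusters and the component of the root. So the tree has q − h(t) heavy edges. By (3), the product of its weights is $e^a$.

For w ∈ R, let e(w) be the tree edge that leads from w towards the root. Let R₁ be the set of w for which e(w) comes from H⁺. Hold fixed all entries of K except those on the edges e(w) with w ∈ R₁. Among these variables, the sum in (2) for w involves only the entry on e(w), with coefficient ±κ(e(w)), and the entries on e(u) for children u of w in the tree.

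The map from these variables to the sums indexed by R₁ is therefore affine and triangular. The set on which (2) holds has measure at most

$$C\prod_{w\in R_1}\frac{s_w}{\kappa(e(w))}=C\,\Pi_R\,e^{-a}.$$

The equality holds because e(w) has weight s_w for w ∉ R₁. Now integrate over the other entries, using the boundedness of the density and of its support. ∴

**Lemma 2.3.2:** There is a constant L > 1 with the following property. If 𝓔_x occurs and U = I′ ∪ J″ is a cluster at level t, then

a. every edge or loop inside J″ has weight at most Lt;

b. $\|\tilde K\mathbf 1_{I'}\|_\infty\le Lt$ and $\|\tilde K\mathbf 1_{J''}\|_\infty\le Lt$, where **1** denotes an indicator vector;

c. if I = J, some edge has its weight in (t, Lt].

*Proof.* No edge leaving U is heavy, and s_w ≤ t on U. So (2) gives

$$\Big|\sum_{u\in U}\tilde K_{wu}\Big|\le Ct\qquad(w\in U). \tag{4}$$

Add these row sums over w ∈ J″ and subtract those over w ∈ I′. The entries between I′ and J″ cancel by symmetry, leaving

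$$\tilde x_{J''}^{\mathsf T}\,\Omega_{J,J}\,\tilde x_{J''}\le Ct .$$

The least eigenvalue of Ω is bounded away from zero on the support. Hence s_w² ≤ Ct for every w ∈ J″, which proves a.

The entries of K̃ inside I′ are zero. Those inside J″, and those joining U to its complement, are at most Ct in absolute value. Together with (4), this proves b.

Suppose that I = J. The inverse of N_{J,J} is bounded on the support, so some v ∈ J satisfies

$$\big|(N_{J,J}\,\tilde x_{J''})_v\big|\ge c\max_{w\in J''}s_w .$$

Now (4) at v′ gives $s_{v'}\max_{w\in J''}s_w\le Ct$. Every edge from v′ into U thus has weight at most Ct. One of them is heavy, because U is connected by heavy edges and has at least two elements. This proves c. ∴

**Lemma 2.3.3:** On 𝓔_x, $\ |\det K_0|\,\Pi_R\Pi_Q\le Ce^{a-\gamma}$.

*Proof.* The left side is |det K̃_{R,Q}|. At level t, the clusters have h(t) + g(t) non-empty parts of the form I′ or J″. The indicator vectors of these parts have disjoint supports in R. By Lemma 2.3.2b and symmetry, the transpose of K̃_{R,Q} has norm at most C₁t on their span, for a constant C₁.

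Hence at most q − h(t) − g(t) of the singular values τ_1, …, τ_q of K̃_{R,Q} exceed C₁t. Apply (3) to the numbers max(1, τ_i/C₁). ∴

**Lemma 2.3.4:** If 𝓔_x is non-empty, then $\Pi_R\Pi_Q\le Ce^{a+(\beta-1)\gamma}$.

*Proof.* Draw T from a distribution μ that attains β. Let p(t) be the expected number of heavy pairs in the assignment of T. The weights of the pairs of any assignment have product Π_RΠ_Q. So (3) gives

$$\log(\Pi_R\Pi_Q)=\int_1^\infty p(t)\,\frac{dt}{t}.$$

Call t **good** if no edge or loop has its weight in (t, Lt]. The other levels have total measure at most C for dt/t, and p(t) ≤ q at every level.

Let t be good. Count the heavy pairs wπ(w) according to their first member w.

- A member of R that lies in no cluster contributes at most 1.
- By Lemma 2.3.2a, a cluster contains no heavy loop and no heavy edge outside H. So a cluster that meets only one of V′ and V″ is a single vertex and contributes 0.
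- A cluster U that meets both is a passage, by Lemma 2.3.2c. A heavy pair that starts in U is an edge of H inside U. So U contributes at most m_T(U), whose expectation is at most |U| − 2 + β by Lemma 2.1.1.

Therefore

$$p(t)\le q-\big(h(t)-g(t)\big)-(2-\beta)g(t)=q-h(t)+(\beta-1)g(t).$$

The right side is non-negative at all levels, so integration proves the lemma. ∴

**Theorem 2.3.1:** If β < ∞ and 0 < ε < 1/2, then $\Pr(|f|\le\varepsilon)\le C\varepsilon^{1/\beta}(\log1/\varepsilon)^q$.

*Proof.* Let 0 < η < 1/2, and put $Z=\Pi_R\Pi_Q\,e^{-a}$, which depends only on x. Suppose that 𝓔_x and |det K₀| ≥ η can hold together. The last two lemmas give

$$Z\le Ce^{-\gamma}/\eta,\qquad Z\le Ce^{(\beta-1)\gamma}.$$

Raise the first inequality to the power β − 1 and multiply by the second. This gives $Z\le C\eta^{1/\beta-1}$. By Lemma 2.3.1, for every x,

$$\Pr\big(\mathcal E_x\text{ and }|\det K_0|\ge\eta\big)\le\frac{C\,\eta^{1/\beta-1}}{\prod_{w\in Q}\max(1,|x_w|)}. \tag{5}$$

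If η ≤ |det K₀| ≤ 2η, then the set {x : ‖K₀x‖_∞ ≤ 1} has volume 2^q/|det K₀| ≥ 1/η. By Cramer's rule it lies in the cube ‖x‖_∞ ≤ C/η. Integrating (5) over this cube and applying Fubini's theorem,

$$\eta^{-1}\Pr\big(\eta\le|\det K_0|\le2\eta\big)\le C\,\eta^{1/\beta-1}(\log1/\eta)^q .$$

Multiply by η and sum over η = ε/2, ε/4, …. By Lemma 2.2.2, det K₀ ≠ 0 almost surely. So the stated bound holds for det K₀, and by (1) it holds for f. ∴

### 2.4. Nearly Vanishing Minors: The Lower Bound

The density is bounded below on a small cube centred at 0. So in this section I may assume that θ is uniform on that cube.

When β > 1, the proof finds a nested family of congested passages and makes the corresponding minors of N small. A family of sets is **laminar** if any two of its members are disjoint or one contains the other.

**Lemma 2.4.1:** If 1 < β < ∞, there is a laminar family 𝓛 of balanced passages, with weights y_U > 0 that sum to 1, such that

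$$\sum_{U\in\mathcal L}y_U\,\ell_T(U)\ge\beta\quad\text{for every trek system }T. \tag{6}$$

*Proof.* By the minimax theorem, some probability distribution y on passages satisfies (6). Among such distributions, choose one that minimizes the sum of y_U|U|(2n + 1 − |U|) over all passages. Let 𝓛 be its support.

Suppose that U₁, U₂ ∈ 𝓛 intersect and neither contains the other. The sets that are not passages are the unions of pairs {v′,v″}, and these are closed under union and difference. Suppose that U₁∖U₂ is not a passage. Since

$$U_1=(U_1\setminus U_2)\cup(U_1\cap U_2),\qquad U_2=(U_1\cup U_2)\setminus(U_1\setminus U_2),$$

both U₁∩U₂ and U₁∪U₂ are then passages. The same follows if U₂∖U₁ is not a passage. So one of the pairs {U₁∩U₂, U₁∪U₂} and {U₁∖U₂, U₂∖U₁} consists of passages.

Move a small equal amount of weight from U₁ and U₂ to the members of that pair. In any undirected multigraph, the sum of the cuts of either pair is at most cut(U₁) + cut(U₂). So (6) is preserved, by Lemma 2.1.1. The quantity |U|(2n + 1 − |U|) is the cut of U in the complete graph on W ∪ {o}. There the inequality is strict, because U₁ and U₂ divide W ∪ {o} into four non-empty parts. This contradicts minimality, so 𝓛 is laminar.

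Finally, average (6) over an optimal μ. Every U ∈ 𝓛 must have expected load exactly β > 1. By Lemma 2.1.1 it is balanced. ∴

**Definition 2.4.1:** Fix such a family 𝓛 and weights y. For a balanced set Y = I′ ∪ J″, write [Y] = det N_{I,J}, with [∅] = 1. For 𝓕 ⊆ 𝓛 and a matching M in H, put

$$w_{\mathcal F}(M)=\sum_{U\in\mathcal F}y_U\Big(\#\{\text{edges of }M\text{ inside }U\}-\tfrac12|U|+1\Big).$$

Let $b_{\mathcal F}(Y)$ be the least value of $w_{\mathcal F}$ on perfect matchings of the subgraph of H induced by Y. It is ∞ if there are none, and in that case [Y] = 0.

For U ∈ 𝓛, let 𝓛(U) be the family of members of 𝓛 contained in U, and let 𝓛⁻(U) = 𝓛(U)∖{U}. Call 𝓕 **closed** if 𝓛(U) ⊆ 𝓕 for all U ∈ 𝓕. Given 0 < δ < 1, and with δ^∞ = 0, let E_U be the event

$$\big|[U]\big|\le\delta^{\,b_{\mathcal L(U)}(U)}.$$

Let $E_{\mathcal F}$ be the intersection of the events E_U for U ∈ 𝓕.

A perfect matching of Y has |Y|/2 edges. So for balanced Y ⊆ U,

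$$b_{\mathcal L(U)}(Y)=b_{\mathcal L^-(U)}(Y)+y_U\big(\tfrac12|Y|-\tfrac12|U|+1\big). \tag{7}$$

The last term is y_U if Y = U, and is at most 0 otherwise. No constant below depends on δ.

**Lemma 2.4.2:** If 𝓕 is closed, then on $E_{\mathcal F}$ we have $|[Y]|\le C\delta^{\,b_{\mathcal F}(Y)}$ for every balanced Y ⊆ W.

*Proof.* Use induction on |𝓕|. The empty case holds because the entries of N are bounded.

Let U_1, …, U_p be the maximal members of 𝓕. They are disjoint. For balanced Y_i ⊆ U_i,

$$|[Y_i]|\le C\delta^{\,b_{\mathcal L(U_i)}(Y_i)}. \tag{8}$$

If Y_i = U_i, this is given by the event for U_i. Otherwise it follows from (7) and the induction hypothesis for 𝓛⁻(U_i).

Expand [Y] as a sum over perfect matchings. Group the matchings by the set M₀ of their edges that lie inside no U_i. Let Y_i consist of the vertices of Y ∩ U_i that M₀ does not cover. Up to sign, the sum of a group is the product of the entries on M₀ times [Y_1]⋯[Y_p].

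If M_i is a perfect matching of Y_i for each i, then

$$w_{\mathcal F}(M_0\cup M_1\cup\dots\cup M_p)=\sum_{i=1}^p w_{\mathcal L(U_i)}(M_i).$$

So the exponents in (8) sum to at least $b_{\mathcal F}(Y)$. Each group therefore satisfies the required bound. ∴

**Lemma 2.4.3:** If 𝓕 is closed, then $\Pr(E_{\mathcal F})\ge c\prod_{U\in\mathcal F}\delta^{\,y_U}$.

*Proof.* I use the following consequence of Brunn's concavity theorem. Let a linear form ψ satisfy |ψ| ≤ 1 on a compact convex set that is symmetric about 0. Then for 0 < η ≤ 1, the part on which |ψ| ≤ η has at least a fraction η of the volume. For ψ ≠ 0 this holds because the volume of the section ψ = t is even in t and non-increasing in |t|.

Use induction on |𝓕|, the empty case being trivial. Let U = I′ ∪ J″ be maximal in 𝓕, and let 𝓕₁ = 𝓕∖{U}, which is closed. If U has no perfect matching, E_U always holds and there is nothing to prove.

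Since U is a balanced passage, there is a vertex u ∈ I∖J. Let ξ be the vector of the coefficients λ_uv with u→v and v ∈ J. Condition on all other parameters.

Because u ∉ J, row u of N_{I,J} consists of zeros and coordinates of −ξ. So [U] is a linear form in ξ. If the minor of some U₁ ∈ 𝓕₁ involves ξ, then u′ ∈ U₁. Laminarity and maximality give U₁ ⊂ U, so [U₁] is also a linear form in ξ. The set of ξ for which $E_{\mathcal F_1}$ holds is therefore empty, or compact, convex and symmetric about 0.

On this set, Lemma 2.4.2 for 𝓛⁻(U) and (7) give

$$|[U]|\le C\delta^{-y_U}\,\delta^{\,b_{\mathcal L(U)}(U)}.$$

So E_U holds on a fraction at least $c\delta^{y_U}$ of the set. Integrating gives $\Pr(E_{\mathcal F})\ge c\delta^{y_U}\Pr(E_{\mathcal F_1})$. ∴

**Theorem 2.4.1:** If β < ∞ and 0 < ε < 1/2, then $\Pr(|f|\le\varepsilon)\ge c\varepsilon^{1/\beta}$.

*Proof.* First let β > 1. By the Cauchy–Binet formula and Jacobi's identity,

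$$(\det N)^2f=\sum_{|S_A|=|S_B|=r}\pm\,[Y(A,S_A)]\ \det\Omega_{S_A,S_B}\ [Y(B,S_B)] .$$

If a term is non-zero, its middle factor supplies a bijection φ. Any perfect matchings M_A of Y(A,S_A) and M_B of Y(B,S_B) then form a trek system T with φ. By Lemma 2.1.1 and (6),

$$w_{\mathcal L}(M_A)+w_{\mathcal L}(M_B)=\sum_{U\in\mathcal L}y_U\,\ell_T(U)\ge\beta .$$

Lemma 2.4.2 now gives $|f|\le C_2\delta^\beta$ on $E_{\mathcal L}$, for a constant C₂ ≥ 1. By Lemma 2.4.3 this event has probability at least cδ. Take $\delta=(\varepsilon/C_2)^{1/\beta}$.

Next let β = 1. Choose v ∈ A∖B. Reversing the signs of the parameters on all edges at v reverses the sign of one row of Σ_{A,B}, and so of f. By Lemma 2.2.2, f takes both signs in the interior of the cube. Hence the cube contains a cylinder of parallel segments, each of which contains a zero of f. Since f is Lipschitz on the cube, each segment has a part of length at least cε on which |f| ≤ ε. Fubini's theorem gives the bound. ∴

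### 2.5. The Values of the Choke Number

I will use one observation about a passage U = I′ ∪ J″ of load 2 in T. By Lemma 2.1.1, U is balanced and no edge of Γ_T leaves it. Therefore:

(∗) Every v ∈ I△J lies in both linkages, and the copy of v in U is not adjacent to o.

**Theorem 2.5.1:** Theorem B holds.

*Proof.* a. The bounds are in Lemma 2.1.1. By Lemma 2.2.1 and the Birkhoff–von Neumann theorem, the averages of the assignment matrices of trek systems are exactly the doubly stochastic R × Q matrices supported on H⁺. The expected multiplicities of the edges of Γ_T are affine functions of this matrix. Regard them as capacities.

By Lemma 2.1.1, all passages have expected load at most b iff, for every v, each cut separating v′ from v″ has capacity at least 4 − 2b. By the max-flow min-cut theorem, this holds iff for each v separately there is a flow of value at least 4 − 2b from v′ to v″. Minimizing b over the matrix and the n flows is a linear program of polynomial size with bounded integer coefficients. Its value is β.

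b. If one passage always has load 2, then β = 2. Otherwise the uniform distribution on trek systems gives every passage an expected load below 2.

c. Suppose that a passage has load 2 in the given system. It is balanced, so there is a vertex v ∈ J∖I. By (∗), v lies in both linkages, and hence in S_A ∩ S_B. Then v″ is adjacent to o, contrary to (∗). Loads are integers, so all of them are at most 1. ∴

In a DAG, S_A = S_B. I call the members of this set the **sources** of the system. A member of A ∪ B that has no parents must be a source.

**Theorem 2.5.2:** In G_m, the sets A = {i,k} and B = {j,l} have choke number 1 + 1/m.

*Proof.* The sources are i and l. So a trek system is determined by a path from i to j and a path from l to k. The first uses all m edges u_ν→v_ν, and the second uses at least one of them. The loads of these m edges sum to at least m + 1, so β ≥ 1 + 1/m.

Let T_ν be the system whose second path is l→u_ν→v_ν→k. Its linkages share only i, l, u_ν and v_ν. Both copies of i and of l are adjacent to o. By (∗), a passage of load 2 in T_ν has I△J ⊆ {u_ν,v_ν}. So each passage has load 2 in at most one T_ν, and load at most 1 in the others. The uniform distribution on T_1, …, T_m gives β ≤ 1 + 1/m. ∴

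**Theorem 2.5.3:** For positive integers p ≤ m ≤ 2p, some DAG has two distinct sets with choke number 2p/m.

*Proof.* Take vertices a_1, …, a_p, b_1, …, b_p, h_1, …, h_m and d_1, …, d_m. Draw an edge from every a and every b to every h, and draw the edges h_ν→d_ν. Let A consist of the a's and the d's, and B of the b's and the d's.

All the a's and b's are sources. Each path from a b to A, and each path from an a to B, uses an edge h_ν→d_ν. The loads of these m edges sum to at least 2p, so β ≥ 2p/m.

For the reverse inequality, choose p of the m indices uniformly at random. Route the a's to the chosen d's by a uniformly random bijection, and do the same for the b's. Make the other d's sources. With ρ = p/m, the expected multiplicities in Γ_T are as follows.

| Edges | Expected multiplicity |
|---|---|
| a″o, b″o, d′o | 2 |
| a′o, b′o | 1 |
| a′h″, b′h″ | 1/m |
| h″_ν h′_ν, d″_ν o | 2(1 − ρ) |
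| h′_ν d″_ν | 2ρ |

With these capacities, each vertex of W can send a flow of value 4(1 − ρ) ≤ 2 to o.

- Each a″, b″ and d′ can send 2 directly.
- Each a′ can send 1 directly, and 1 more through the vertices h″ and then b′_1. The case of b′ is symmetric.
- The routes from h″_ν through the vertices a′ and b′ act as an edge from h″_ν to o of capacity 2ρ. This completes a cycle through o, h″_ν, h′_ν and d″_ν, all of whose capacities are at least 2(1 − ρ). Each of the last three vertices can send that amount in both directions round the cycle.

So every passage has expected cut at least 4(1 − ρ). By Lemma 2.1.1 its expected load is at most 2ρ = 2p/m. ∴

### 2.6. Nearly Satisfied Rank Constraints

**Theorem 2.6.1:** Theorem D holds.

*Proof.* Give the new vertices error variance 1. Give the new edges independent coefficients, uniform on [−1,1] and independent of θ. The new vertices have no children and no bidirected edges, so the enlarged distribution is regular.

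Write the new coefficients as matrices Ξ_A and Ξ_B. The minor for the two new sets is

$$f=\det\big(\Xi_A^{\mathsf T}\,\Sigma_{A,B}\,\Xi_B\big).$$

By the Cauchy–Binet formula, f has degree at most one in each new variable. As a polynomial in those variables, its largest coefficient has absolute value Δ_r. In particular |f| ≤ CΔ_r.

For ξ uniform on [−1,1] and 0 < α < 1, direct integration gives

$$\mathbb E\,|b_1\xi+b_0|^{-\alpha}\le C_\alpha\max(|b_0|,|b_1|)^{-\alpha}.$$

Fix a monomial of f with a largest coefficient. Integrate out the new variables one at a time, retaining b_1 if the variable occurs in that monomial and b_0 if it does not. With constants that now also depend on α, we obtain

$$c\,\Delta_r^{-\alpha}\le\mathbb E\big(|f|^{-\alpha}\mid\theta\big)\le C\,\Delta_r^{-\alpha}.$$

So $\Delta_r^{-\alpha}$ has finite expectation iff $|f|^{-\alpha}$ does. The latter holds iff

$$\int_0^{1/2}\varepsilon^{-\alpha-1}\Pr(|f|\le\varepsilon)\,d\varepsilon<\infty .$$

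By Theorem A, this is equivalent to α < 1/β_r. ∴

## Bibliography

[1] Carbery, A., and Wright, J. (2001). "Distributional and L^q Norm Inequalities for Polynomials over Convex Bodies in ℝⁿ." *Mathematical Research Letters*, **8**, 233–248.

[2] Draisma, J. (2019). "Partial Correlation Hypersurfaces in Gaussian Graphical Models." *Algebraic Combinatorics*, **2**, 439–446.

[3] Draisma, J., Sullivant, S., and Talaska, K. (2013). "Positivity for Gaussian Graphical Models." *Advances in Applied Mathematics*, **50**, 661–674.

[4] Drton, M., Robeva, E., and Weihs, L. (2020). "Nested Covariance Determinants and Restricted Trek Separation in Gaussian Graphical Models." *Bernoulli*, **26**. arXiv:1807.07561.

[5] Howald, J. (2001). "Multiplier Ideals of Monomial Ideals." *Transactions of the American Mathematical Society*, **353**, 2665–2671.

[6] Lin, S., Uhler, C., Sturmfels, B., and Bühlmann, P. (2014). "Hypersurfaces and Their Singularities in Partial Correlation Testing." *Foundations of Computational Mathematics*, **14**, 1079–1116.

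[7] Robeva, E., and Seby, J.-B. (2021). "Multi-Trek Separation in Linear Structural Equation Models." *SIAM Journal on Applied Algebra and Geometry*, **5**. arXiv:2001.10426.

[8] Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin.

[9] Spirtes, P. (1990). "Calculating Tetrad Constraints Implied by Directed Acyclic Graphs." Report CMU-PHIL-16, Carnegie Mellon University.

[10] Spirtes, P. (2013). "Calculation of Entailed Rank Constraints in Partially Non-Linear and Cyclic Models." *Proceedings of the 29th Conference on Uncertainty in Artificial Intelligence*. arXiv:1309.7004.

[11] Sullivant, S., Talaska, K., and Draisma, J. (2010). "Trek Separation for Gaussian Graphical Models." *Annals of Statistics*, **38**, 1665–1685.

[12] Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. (2013). "Geometry of the Faithfulness Assumption in Causal Inference." *Annals of Statistics*, **41**, 436–463.

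[13] Williamson, D., Goemans, M., Mihail, M., and Vazirani, V. (1995). "A Primal-Dual Approximation Algorithm for Generalized Steiner Network Problems." *Combinatorica*, **15**, 435–454.
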